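\documentclass[aps,pre,nofootinbib,notitlepage,a4paper]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\hchi}{\widehat{\chi}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Exact thresholds of the truncated message-passing algorithms for the alignment of sparse correlated Erd\H os--R\'enyi random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two correlated Erd\H os--R\'enyi graphs with $n$ vertices, average degree $\lambda$ and correlation $s$ can be aligned by comparing the neighborhoods of their vertices. Muratori and Semerjian accelerated this comparison by keeping, in an expansion of the likelihood ratio over trees, only the trees with at most $m$ offspring per vertex. They conjectured that the threshold of the resulting algorithm tends, as $\lambda\to\infty$, to $\sqrt{\halpha}$, where $\halpha$ is the Otter constant of these trees. We prove the conjecture for all $m\ge2$ in a stronger form: the threshold is \emph{equal} to $\sqrt{\halpha}$ at every finite degree $\lambda\ge\lambda_0(m)$. At and below this value the overlap with the hidden permutation vanishes. Above it the overlap is at least $1-e^{-\lambda s+O(\ln\lambda)}$ after only $O(\ln\ln n)$ iterations, and for $m\ge3$ these matches can be selected without any error. We also determine the finite-size shift of the transition: with $d\gg\ln\ln n$ iterations, in the locally tree-like regime, it occurs at $s^2=\halpha+(w_m+o(1))/d^2$, with an explicit constant $w_m$. The proofs rest on moment bounds for the truncated scores that are uniform in the depth.
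\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Aligning two graphs means recovering a hidden correspondence between their vertices from their edges alone. The standard probabilistic model for this task is a pair of Erd\H os--R\'enyi (ER) graphs on $n$ vertices, of average degree $\lambda$, that share a fraction $s$ of their edges, one of them being relabeled by a random permutation $\pi_\star$. When $\lambda$ is fixed one can only hope to recover a fraction of $\pi_\star$. This partial recovery is impossible for $\lambda s\le1$~\cite{GLM21}, and possible for $\lambda s>1$ if computing time is not limited~\cite{DD23}.

The efficient algorithms known in this regime compare the neighborhoods of candidate pairs of vertices. Those of~\cite{GML,PSSZ} compute by message passing the likelihood ratio between correlated and independent Galton--Watson trees. Ganassali, Massouli\'e and Semerjian~\cite{GMS} diagonalized this ratio in a basis of polynomials indexed by trees. They showed that its threshold tends at large $\lambda$ to $\sqrt\alpha\approx0.581$, where $\alpha$ is Otter's constant~\cite{Otter}. Mao, Wu, Xu and Yu~\cite{MWXY} reached the same threshold by counting signed trees, in a time $n^{C}$ with $C$ depending on $s$. More recently Cheng, Wang and Ying obtained the time $n^{2+o(1)}$ for diverging degrees, first below $\ln n$~\cite{CWY1}, then up to any power of $\ln n$ and without wrong matches~\cite{CWY2}. The latter work evaluates the full likelihood ratio by a randomized approximation of permanents, and also treats exact recovery.

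One update of the likelihood ratio has a cost factorial in the degrees. Muratori and Semerjian~\cite{MS} made it polynomial by restricting the expansion of~\cite{GMS} to trees with at most $m$ offspring per vertex. Their algorithm matches each vertex to the candidate of highest truncated score. From simulations and a first moment computation they conjectured that its threshold $\widehat s_{\rm algo}(\lambda)$ converges, as $\lambda\to\infty$, to a modified Otter threshold $\sqrt{\halpha}$, about $0.635$ for $m=2$ and $0.596$ for $m=3$. To our knowledge no recovery guarantee has been proved for this algorithm. The truncated score takes both signs and is not a likelihood ratio, so the arguments of~\cite{GML,GMS,CWY1,CWY2}, which use positivity or Neyman--Pearson optimality, do not apply to it.

We prove this conjecture for the unmodified algorithm, and go beyond it in three ways.
\begin{itemize}
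\item No limit in $\lambda$ is needed: $\widehat s_{\rm algo}(\lambda)=\sqrt{\halpha}$ for all $\lambda\ge\lambda_0(m)$. The algorithm fails at the threshold itself, and the overlap jumps from $0$ to a value exponentially close to $1$.
\item A depth $(1+\varepsilon)\log_m\ln n$ suffices, in place of the depth of order $\ln n$ used in~\cite{MS}. The guarantee extends to degrees growing as fast as $\exp(c\ln n/\ln\ln n)$, and is error-free for $m\ge3$.
\item At depth $d\gg\ln\ln n$ the transition is shifted by an amount of order $1/d^2$, whose constant we compute. The form of the finite-size corrections was left open in~\cite{MS}.
\end{itemize}

The main step is a bound, uniform in the depth, on the second moment of the score of correlated trees. Its recursion closes once it is coupled with the fourth moment for independent trees. We use the eigenbasis of~\cite{GMS} and the recursion and martingale property of~\cite{MS}. Controlling signed tree counts through their variance is the strategy of~\cite{MWXY}. Excluding wrong pairs by counting their overlapping branches goes back to the dangling trees of~\cite{GML}, and is used for error-free matching in~\cite{CWY2}.

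Section~\ref{sec:alg} defines the problem and the algorithm. Section~\ref{sec:results} states the results and reduces them to estimates on trees and on graphs, and Section~\ref{sec:concl} lists what remains open. The estimates are proved in Appendices~\ref{app:trees} (trees), \ref{app:graphs} (graphs) and~\ref{app:otter} (generating functions).

\section{The truncated message-passing algorithms}
\label{sec:alg}

\subsection{Trees and their enumeration}

An integer $m\ge2$ is fixed throughout. Let $\chi_d$ be the set of finite unlabeled rooted trees of depth at most $d$, and $\hchi_d$ the finite subset of those in which no vertex has more than $m$ offspring. We write $|\beta|$ for the number of vertices of a tree $\beta$, and $\bullet$ for the one-vertex tree. A function on $\chi_d$ is applied to a deeper tree by discarding the generations beyond the $d$-th. Set
\begin{equation}
\hpsi_d(x)=\sum_{\beta\in\hchi_d}x^{|\beta|-1},\qquad \Psi_d=\hpsi_d(s^2).
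\end{equation}
The polynomials $\hpsi_d$ increase with $d$ to a power series $\hpsi$, whose radius of convergence is $\halpha$. Without the constraint on the offspring the radius would be $\alpha$.

\subsection{The inference problem}

Independently for each pair of vertices in $[n]$, draw a \emph{common} edge with probability $\lambda s/n$, a \emph{left} edge with probability $\lambda(1-s)/n$, a \emph{right} edge with probability $\lambda(1-s)/n$, and no edge otherwise. Call $\cU$ this colored graph. The graph $G$ consists of its common and left edges, and $H$ of its common and right edges. One observes $G$ and the image $G'$ of $H$ under a uniform permutation $\pi_\star$; the parameters $\lambda$ and $s$ are known. The quality of an estimator $\hpi:[n]\to[n]$ is the overlap
\begin{equation}
\ov(\hpi,\pi_\star)=\frac1n\,\big|\{i:\hpi(i)=\pi_\star(i)\}\big| .
\end{equation}
We say that an event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

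The local limit of $\cU$ is the colored tree $\TT$ in which each vertex has independent Poisson numbers of common, left and right offspring, of means $\lambda s$, $\lambda(1-s)$ and $\lambda(1-s)$. Let $T$ be the component of the root along common and left edges, and $T'$ its component along common and right edges. We denote by $\Pb_1$ the law of $(T,T')$. Both marginals are the Galton--Watson law $\mu$ with offspring distribution $\Po(\lambda)$, and $\mu_d$ is the law of the first $d$ generations. The independent law is $\Pb_0=\mu\otimes\mu$, and the corresponding expectations are $\E_1$ and $\E_0$.

\subsection{The scores and the algorithm}

We use the following facts from~\cite[Theorem 4]{GMS} and~\cite[Appendix A]{MS}. For each finite tree $\beta$ there is a function $g_\beta$, depending on $\lambda$ but not on $s$, with $g_\bullet=1$ and
\begin{equation}
\int g_\beta\, g_\gamma\, d\mu=\delta_{\beta,\gamma},\qquad
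\E_1[g_\beta(T)g_\gamma(T')]=s^{|\beta|-1}\delta_{\beta,\gamma}.
\label{eq:ortho}
\end{equation}
If $\beta$ has depth $k$, then $g_\beta$ depends only on the first $k$ generations and is bounded by a polynomial in their size. Its conditional expectation under $\mu$ given fewer than $k$ generations is zero. If $\beta$ is the star with $p$ leaves, $g_\beta$ is the Charlier polynomial $\mathcal C_p$ of the degree of the root; it has degree $p$ and a positive leading coefficient.

The truncated score is
\begin{equation}
\hL_d(T,T')=\sum_{\beta\in\hchi_d}s^{|\beta|-1}g_\beta(T)g_\beta(T').
\label{eq:def}
\end{equation}
By~\eqref{eq:ortho},
\begin{equation}
\int\hL_d(T,T')\,\mu(dT')=1,\qquad \E_1[\hL_d]=\E_0[\hL_d^2]=\Psi_d .
\label{eq:first}
\end{equation}
Let the roots of $N$ and $N'$ carry the subtrees $T_1,\dots,T_l$ and $T'_1,\dots,T'_{l'}$. It is proved in~\cite[Appendix A.2]{MS} that $\hL_0=1$ and
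\begin{equation}
\hL_{d+1}(N,N')=\sum_{p=0}^m s^p\,[t^p]\,e^{\lambda t}\sum_{M}\Big(\frac t\lambda\Big)^{|M|}(1-t)^{l+l'-2|M|}\prod_{(a,b)\in M}\hL_d(T_a,T'_b).
\label{eq:rec}
\end{equation}
Here $[t^p]$ extracts a coefficient, and $M$ runs over the partial matchings between $[l]$ and $[l']$, including the empty one. Only those with $|M|\le m$ contribute.

The algorithm of~\cite{MS} iterates~\eqref{eq:rec} on the pairs formed by a directed edge of $G$ and a directed edge of $G'$. After $d$ rounds it obtains the scores
\begin{equation}
\hL_{i,i'}=\hL_d(\mathcal T_i,\mathcal T'_{i'}),
\end{equation}
where $\mathcal T_i$ is the tree of non-backtracking walks of length at most $d$ from $i$ in $G$, and $\mathcal T'_{i'}$ is defined likewise in $G'$. It returns $\hpi(i)=\arg\max_{i'}\hL_{i,i'}$, with ties broken uniformly. A direct evaluation of~\eqref{eq:rec} takes $O((1+ll')^m)$ arithmetic operations, so for $\lambda\ge1$ the expected total cost is $O(n^2d\,\lambda^{2m+2})$.

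As in~\cite{MS}, the depth is kept in the locally tree-like regime. We call $d=d_n$ \emph{admissible} if
\begin{equation}
1\le d\le\frac{\ln n}{40\ln\lambda}.
\end{equation}

\section{Analytical results}
\label{sec:results}

\subsection{The phase transition}

Let $q_m(\tau)$ be the largest solution in $[0,1]$ of
\begin{equation}
q=\Pb\big(\Po(\tau q)\ge m\big).
\label{eq:q}
\end{equation}
This is the probability that a Galton--Watson tree with offspring law $\Po(\tau)$ contains an infinite complete $m$-ary tree with the same root~\cite{PD}. We also introduce the set of pairs with a high score,
\begin{equation}
\Pi=\big\{(i,i'):\hL_{i,i'}\ge\Psi_d^{\,1-1/(3m)}\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
For each $m\ge2$ there is $\lambda_0(m)<\infty$ such that the following holds for all fixed $\lambda\ge\lambda_0(m)$, $s\in[0,1]$, $\varepsilon>0$, and every admissible sequence of depths.
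\begin{enumerate}
\item[(i)] If $s\le\sqrt{\halpha}$, then $\E[\ov(\hpi,\pi_\star)]\to0$.
\item[(ii)] If $s>\sqrt{\halpha}$ and $d\ge(1+\varepsilon)\log_m\ln n$, then w.h.p.\ $\ov(\hpi,\pi_\star)\ge q_m(\lambda s)-o(1)$, and $q_m(\lambda s)\ge1/2$. If $m\ge3$, then w.h.p.\ $\Pi$ contains no wrong pair and at least $(q_m(\lambda s)-o(1))n$ correct pairs.
\end{enumerate}
Statement (ii) also holds if $\lambda=\lambda_n\to\infty$, with $q_m(\lambda s)$ replaced by $1$.
\end{theorem}

Thus $\widehat s_{\rm algo}(\lambda)=\sqrt{\halpha}$ for $\lambda\ge\lambda_0(m)$, which implies the conjecture of~\cite{MS}. Let us add two remarks.
\begin{itemize}
\item Equation~\eqref{eq:q} gives $1-q_m(\tau)\sim\tau^{m-1}e^{-\tau}/(m-1)!$ as $\tau\to\infty$. No permutation-valued estimator has an overlap above $q_1(\lambda s)$~\cite{GLM21}. Immediately above its threshold, the algorithm therefore has an error with the same exponential rate in $\lambda s$ as this information-theoretic bound.
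\item Since $\halpha\to\alpha$ as $m\to\infty$ (Appendix~\ref{app:otter}), any $s>\sqrt\alpha$ is covered by some fixed $m\ge3$. With $d=\lceil2\log_m\ln n\rceil$, the set $\Pi$ is a deterministic error-free alignment, computed in $O(n^2\ln\ln n)$ expected operations at fixed $\lambda\ge\lambda_0$. For $1\ll\lambda\le\exp(c\ln n/\ln\ln n)$, with $c=c(m)>0$, it covers $n-o(n)$ vertices and costs $n^{2+o(1)}$. The corresponding guarantee of~\cite{CWY2} requires $1\ll\lambda\le(\ln n)^{O(1)}$.
\end{itemize}

\subsection{The finite-size shift of the threshold}

Let $U(x)=x\hpsi(x)$ and $u_*=U(\halpha)$, which is finite (Appendix~\ref{app:otter}). Define
\begin{equation}
\Phi(x,u)=x\sum_{p=0}^m[t^p]\exp\Big(tu+\sum_{j=2}^m\frac{t^j}{j}U(x^j)\Big),\qquad
w_m=\frac{2\pi^2}{\partial_x\Phi(\halpha,u_*)\;\partial_u^2\Phi(\halpha,u_*)} .
\label{eq:Phi}
\end{equation}
For instance, summing the series numerically gives $w_2\approx12.45$.

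\begin{theorem}\label{thm:window}
Fix $\lambda\ge\lambda_0(m)$ and $w\in\mathbb R$. Let $d$ be admissible with $d/\ln\ln n\to\infty$, and let $s^2=\halpha+w/d^2$. If $w<w_m$, then $\E[\ov(\hpi,\pi_\star)]\to0$. If $w>w_m$, then the conclusions of Theorem~\ref{thm:main}(ii) hold with $q_m(\lambda\sqrt{\halpha})$.
\end{theorem}

For a depth proportional to $\ln n$, the threshold on graphs of size $n$ thus approaches its limit from above at the slow rate $1/(\ln n)^2$.

\subsection{The behavior of the scores on trees}

The mean $\Psi_d$ of the score under $\Pb_1$ could a priori be dominated by rare events. The next result, proved in Appendix~\ref{app:trees}, excludes this at every depth.

\begin{theorem}\label{thm:trees}
There are $\lambda_0(m)$ and $C=C(m)$ such that the following holds for $\lambda\ge\lambda_0(m)$.
\begin{enumerate}
\item[(i)] For all $s\in[0,1]$ and $d\ge0$,
\begin{equation}
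\E_0[\hL_d^4]\le C\Psi_d^2,\qquad
\Var_1\big(\hL_d/\Psi_d\big)\le C\big(\lambda^{-1}+\Psi_d^{-1/m}\big).
\label{eq:moments}
\end{equation}
\item[(ii)] For $s\ge1/2$ there is a function $W\ge0$ of $\TT$, whose law depends continuously on $\lambda s$, such that $\Pb(W>0)=q_m(\lambda s)\ge1/2$. At fixed $\lambda$, and uniformly in $s\ge1/2$,
\begin{equation}
\E\big[(\hL_d(T,T')/\Psi_d-W)^2\big]\to0\qquad\text{as }\Psi_d\to\infty .
\end{equation}
\end{enumerate}
\end{theorem}

In particular $\E_1[\ln^+\hL_d]$, where $\ln^+x=\ln\max(x,1)$, diverges with $d$ if and only if $s>\sqrt{\halpha}$. The stronger conjecture discussed in~\cite{MS}, that this divergence locates $\widehat s_{\rm algo}(\lambda)$ at finite degree, is therefore also true for $\lambda\ge\lambda_0(m)$.

\subsection{From trees to graphs}

Appendix~\ref{app:graphs} turns Theorem~\ref{thm:trees} into a criterion that involves only $\Psi_d$.

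\begin{proposition}\label{prop:criterion}
Fix $\lambda\ge\lambda_0(m)$, let $s=s_n\to s_\infty\in(0,1]$, and let $d$ be admissible.
\begin{enumerate}
\item[(a)] If $\Psi_d$ remains bounded, then $\E[\ov(\hpi,\pi_\star)]\to0$.
\item[(b)] If $\ln\Psi_d/(d^3\ln n)\to\infty$, then the conclusions of Theorem~\ref{thm:main}(ii) hold with $q_m(\lambda s_\infty)$. If instead $\lambda\to\infty$, they hold with $1$.
\end{enumerate}
\end{proposition}

The behavior of $\Psi_d$ is a combinatorial question, settled in Appendix~\ref{app:otter}.

\begin{lemma}\label{lem:growth}
(a) If $s^2\le\halpha$, then $\Psi_d\le\hpsi(\halpha)<\infty$. (b) If $s^2>\halpha$ is fixed, then $\ln\Psi_d\ge c\,m^d$ for some $c>0$ and all large $d$. (c) Let $s^2=\halpha+w/d^2$ and $d\to\infty$. If $w<w_m$, then $\Psi_d$ is bounded. If $w>w_m$, then $\ln\Psi_d\ge m^{cd}$ for some $c>0$ and all large $d$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:window}]
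For $s=0$ all the scores equal $1$ and the mean overlap is $1/n$. In the other cases combine Proposition~\ref{prop:criterion} with Lemma~\ref{lem:growth}. Indeed $m^d/(d^3\ln n)\to\infty$ when $d\ge(1+\varepsilon)\log_m\ln n$, and $m^{cd}/(d^3\ln n)\to\infty$ when $d/\ln\ln n\to\infty$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For large enough finite degree, the truncated algorithms succeed exactly when the generating function of their family of trees diverges at $s^2$. The same generating function, at finite depth, gives the finite-size shift of the transition.

Several questions are not answered here. Our $\lambda_0(m)$ is very large, and the results do not cover the small degrees simulated in~\cite{MS}, where the threshold must depend on $\lambda$ because of the condition $\lambda s>1$. We only bound the overlap from below: vertices with $W=0$ may still be matched correctly, through terms of lower order and of random sign. Finally, the negative results concern these algorithms at admissible depths, and say nothing about other procedures.

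\appendix

\section{Technical details on the scores of trees}
\label{app:trees}

We write $u=s^2\Psi_d$ and $\bar u=\max(1,u)$, and use two elementary bounds proved in Appendix~\ref{app:otter}:
\begin{equation}
\max\Big(1,\frac{u^m}{m!}\Big)\le\Psi_{d+1}\le\frac{u^m}{m!}+(m+1)\bar u^{m-1},\qquad s\Psi_d\le2\bar u .
\label{eq:Psi}
\end{equation}
We take $\lambda_0\ge12$ and increase it finitely many times, depending only on $m$.

\subsection{The recursion in terms of Poisson integrals}

Identify $N\in\chi_{d+1}$ with the collection $T_1,\dots,T_l$ of its subtrees. Under $\mu$ this is a Poisson process of intensity $\lambda\mu_d$. The multiple integral of a function $h$ on $\chi_d^p$ is
\begin{equation}
I_p^N(h)=\sum_{J\subset[p]}(-\lambda)^{p-|J|}\sum_{\iota}\int h\big((T_{\iota(a)})_{a\in J},(x_a)_{a\notin J}\big)\prod_{a\notin J}\mu_d(dx_a),
\end{equation}
where $\iota$ runs over the injections from $J$ to $[l]$. We claim that
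\begin{equation}
\hL_{d+1}(N,N')=\sum_{p=0}^m\frac{s^p}{p!\,\lambda^p}\,\big(I_p^N\otimes I_p^{N'}\big)\Big(\prod_{a=1}^p\hL_d(x_a,y_a)\Big),
\label{eq:chaos}
\end{equation}
where $I_p^N$ acts on the $x_a$ and $I_p^{N'}$ on the $y_a$. To see this, expand both integrals, with subsets $J$ and $J'$, and give a factor $1/\lambda$ to each index $a$. By~\eqref{eq:first}, an index contributes an entry $\hL_d/\lambda$ if it lies in both subsets, $-1$ if it lies in exactly one, and $\lambda$ if it lies in neither. The indices of the first kind define a matching $M$. Those of the second kind use distinct subtrees outside $M$. The exponential generating function of the last two kinds is thus $(1-t)^{l-|M|}(1-t)^{l'-|M|}e^{\lambda t}$, and we recover~\eqref{eq:rec}.

We recall the diagram formula~\cite[Theorem 12.7]{LP}. Consider multiple integrals of functions $h_1,\dots,h_k$ against one Poisson process of finite intensity, the functions having moments of all orders. The expectation of their product is a sum over the partitions of all their variables into blocks of size at least two, no block containing two variables of the same function. The term of a partition is obtained by identifying the variables in each block and integrating $\prod_ch_c$ against the intensity.

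Since~\eqref{eq:def} is a finite sum of products, this formula applies to the $r$-th power of~\eqref{eq:chaos}. Under $\Pb_1$ the Poisson process is that of the offspring of the root of $\TT$, with their colors and subtrees. The outcome is described as follows.

Choose $p_1,\dots,p_r\le m$ and set $P=\sum_cp_c$. The $c$-th copy of~\eqref{eq:chaos} provides $p_c$ \emph{links}, each with a left end and a right end. A \emph{diagram} $\sigma$ is a partition of the $2P$ ends into blocks of size at least two, no block containing two left ends, or two right ends, of the same copy. A block is \emph{mixed} if it contains both a left and a right end. Unmixed blocks are integrated against $\lambda\mu_d$, and mixed ones against $\lambda s\Pb_1$. Hence
\begin{equation}
\E_1[\hL_{d+1}^r]=\sum_{p_1,\dots,p_r}\sum_\sigma\frac{s^{P+{\rm mix}(\sigma)}\lambda^{|\sigma|-P}}{p_1!\cdots p_r!}\;
\E\prod_{\text{links }e}\hL_d\big(X_{B(e)},Y_{B'(e)}\big).
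\label{eq:diagram}
\end{equation}
Here $|\sigma|$ counts the blocks and ${\rm mix}(\sigma)$ the mixed blocks. The blocks $B(e)$ and $B'(e)$ contain the left and right ends of $e$, and the pairs $(X_B,Y_B)$ are independent with law $\Pb_1$. The same formula gives $\E_0[\hL_{d+1}^r]$ if the sum is restricted to diagrams without mixed blocks.

\subsection{The proof of the moment bounds}

Define
\begin{equation}
\kappa_d=\frac{\E_0[\hL_d^4]^{1/4}}{\Psi_d^{1/2}},\qquad \rho_d=\frac{\E_1[\hL_d^2]^{1/2}}{\Psi_d}.
\end{equation}
Both are at least $1$ by~\eqref{eq:first}, and $\kappa_0=\rho_0=1$.

\begin{lemma}\label{lem:matching}
Let $(X_B,Y_B)$ be independent pairs of law $\Pb_1$. Let $M$ be a set of ordered pairs $(B,B')$ with distinct first coordinates and distinct second coordinates, of which $j$ are loops, i.e.\ have $B=B'$. Then
\begin{equation}
\Big\|\prod_{(B,B')\in M}\hL_d(X_B,Y_{B'})\Big\|_2\le(\rho_d\Psi_d)^j\,\big(\kappa_d\Psi_d^{1/2}\big)^{|M|-j}.
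\end{equation}
\end{lemma}

\begin{proof}
An index that carries a loop appears in no other pair, so the loops factor out. In each remaining factor the two arguments are independent, and each index appears in at most two such factors. Finner's inequality~\cite{Finner} states that $\E\prod_ef_e\le\prod_e\|f_e\|_2$ for nonnegative functions of independent variables, if each variable enters at most two of them. Apply it to the squares of the factors.
\end{proof}

Let $D=D(m)$ be the total number of diagrams for $r=4$, summed over $p_1,\dots,p_4\le m$. It also bounds their number for $r=2$. We distinguish two kinds of diagrams.

\emph{Pairings.} If all blocks have size two, then $|\sigma|=P$ and the links form disjoint cycles. Insert~\eqref{eq:def} on each link. By~\eqref{eq:ortho} the tree $\beta$ must be constant along a cycle. Including the powers of $s$ in~\eqref{eq:diagram}, a cycle with $k$ links and $j$ mixed blocks contributes
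\begin{equation}
\sum_{\beta\in\hchi_d}s^{(k+j)|\beta|}\le\sum_{\beta\in\hchi_d}s^{2|\beta|}=u .
\end{equation}
Indeed $k+j\ge2$, because the block of a cycle with one link is mixed. For $r=2$ there are at most $2m$ cycles. For $r=4$ without mixed blocks, each cycle has at least two links, so there are again at most $2m$ cycles. In both cases a pairing contributes at most $\bar u^{2m}$.

\emph{Other diagrams.} They have $|\sigma|\le P-1$, hence carry a factor at most $1/\lambda$. For $\E_0[\hL_{d+1}^4]$, apply H\"older's inequality to the four copies. Within a copy all the ends lie in distinct blocks, so its factors are independent. The contribution of the diagram is thus at most
\[
\lambda^{-1}\big(s\kappa_d\Psi_d^{1/2}\big)^P\le\lambda^{-1}\kappa_d^{4m}\bar u^{2m}.
\]
For $\E_1[\hL_{d+1}^2]$, apply the Cauchy--Schwarz inequality to the two copies, and Lemma~\ref{lem:matching} to each of them. Since $s\Psi_d\le2\bar u$ and $s\Psi_d^{1/2}\le\bar u$, the contribution is at most $\lambda^{-1}\big(2\max(\rho_d,\kappa_d)\,\bar u\big)^{2m}$.

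Set $A=2D(m!)^2$. As $\Psi_{d+1}\ge\bar u^m/m!$, we have obtained the closed system
\begin{equation}
\kappa_{d+1}^4\le\frac A2\Big(1+\frac{\kappa_d^{4m}}\lambda\Big),\qquad
\rho_{d+1}^2\le\frac A2\Big(1+\frac{(2\max(\rho_d,\kappa_d))^{2m}}\lambda\Big).
\end{equation}
For $\lambda\ge(4A)^m$, induction gives
\begin{equation}
\kappa_d^4\le A,\qquad\rho_d^2\le A\qquad\text{for all }d\ge0\text{ and }s\in[0,1].
\label{eq:uniform}
\end{equation}

It remains to refine the second bound. For $r=2$, only one pairing has $2m$ cycles: it has $p_1=p_2=m$ and joins the two ends of each link. It contributes $u^{2m}/(m!)^2\le\Psi_{d+1}^2$. Every other pairing contributes at most $\bar u^{2m-1}$. Therefore
\begin{equation}
\rho_{d+1}^2\le1+\frac A2\Big(\frac1{\bar u}+\frac{(4A)^m}\lambda\Big).
\end{equation}
Since $\Psi_{d+1}\le(m+2)\bar u^m$ by~\eqref{eq:Psi}, this proves Theorem~\ref{thm:trees}(i).

\subsection{The limit of the normalized scores}

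Let $s\ge1/2$ and $\tau=\lambda s$. We use a contraction argument in the spirit of~\cite{Rosler}. For a function $X$ of $\TT$ define
\begin{equation}
(\cR X)(\TT)=\tau^{-m}\sum_{a_1,\dots,a_m}X(\TT_{a_1})\cdots X(\TT_{a_m}),
\end{equation}
where the sum is over ordered $m$-tuples of distinct common offspring of the root, and $\TT_a$ is the colored subtree rooted at $a$. Let $\mathcal B$ be the closed subset of $L^2$ defined by $\E X=1$ and $\E X^2\le A$. For $X,Y\in\mathcal B$ we have $\E[\cR X]=1$. Sorting pairs of tuples by their number $k$ of shared elements gives
\begin{equation}
\E[\cR X\,\cR Y]=\sum_{k=0}^m\binom mk^2k!\,\tau^{-k}\,\E[XY]^k .
\end{equation}
Moreover
\[
\E[X^2]^k-2\E[XY]^k+\E[Y^2]^k=\|X^{\otimes k}-Y^{\otimes k}\|_2^2\le k^2A^{k-1}\|X-Y\|_2^2 .
\]
For $\lambda_0$ large, it follows that $\E[(\cR X)^2]\le2\le A$ and $\|\cR X-\cR Y\|_2\le\frac12\|X-Y\|_2$.

Hence $\cR^k1$ converges to a fixed point $W\ge0$ of $\cR$, uniformly in the parameters. The law of $\cR^k1$ is weakly continuous in $\tau$, and so is that of $W$. The identity $W=\cR W$ shows that $q=\Pb(W>0)$ solves~\eqref{eq:q}, and $q\ge1/\E[W^2]\ge1/2$. On $[1/2,1]$ the right-hand side of~\eqref{eq:q} has derivative $\tau\,\Pb(\Po(\tau q)=m-1)$, which is less than $1$ for $\lambda_0$ large. There is thus only one solution in this interval, and $q=q_m(\tau)$.

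By~\eqref{eq:uniform}, $X_d=\hL_d(T,T')/\Psi_d$ belongs to $\mathcal B$. Condition on the numbers of offspring of the root of $\TT$ of each color, and examine the terms of~\eqref{eq:rec}. A matching that pairs $m$ common offspring with themselves has coefficient $(s/\lambda)^m$. These matchings sum to $(u^m/m!)\,\cR X_d$. Any other matching has at most $m$ pairs and at most $m-1$ loops. By Lemma~\ref{lem:matching} and~\eqref{eq:uniform}, its product has conditional $L^2$ norm $O(\Psi_d^{m-1/2})$. The number of matchings and their coefficients are bounded by polynomials in $l$ and $l'$, which have moments of all orders.

Finally,~\eqref{eq:Psi} and $u\ge\Psi_d/4$ give $\Psi_{d+1}=(u^m/m!)(1+O(1/\Psi_d))$. We conclude that $\|X_{d+1}-\cR X_d\|_2\le C'\Psi_d^{-1/2}$, with $C'$ depending only on $m$ and $\lambda$. Iterating, and using that $\Psi_d$ increases with $d$, we get for $k\le d$
\begin{equation}
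\|X_d-W\|_2\le2^{1-k}\sqrt A+2C'\,\Psi_{d-k}^{-1/2}.
\end{equation}
Since $\Psi_{t+1}\le(m+2)\Psi_t^m$, the limit $\Psi_d\to\infty$ forces $d\to\infty$ and $\Psi_{d-k}\to\infty$ for each fixed $k$. This proves Theorem~\ref{thm:trees}(ii).

\subsection{The scores are unbounded from above}

A bounded true score could still be the largest of its row. The next lemma will be used to rule this out.

\begin{lemma}\label{lem:unbounded}
Let $s>0$. For $\mu$-almost every infinite tree $T$ there is $r$ such that $\sup_{T''\in\chi_r}\hL_r(T,T'')=+\infty$.
\end{lemma}

\begin{proof}
For a law $\nu$ on $\chi_t$, let $\nu^+$ be the law on $\chi_{t+1}$ obtained by attaching to the root of a $\mu_{t+1}$-tree one extra, independent subtree of law $\nu$. Adding a point $y$ to $N'$ increases $I_p^{N'}(h)$ by $\sum_aI_{p-1}^{N'}(h|_{y_a=y})$. Multiple integrals of positive order have mean zero. Hence~\eqref{eq:chaos} gives
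\begin{equation}
\int\hL_{t+1}(N,\cdot)\,d\nu^+=1-s+\frac s\lambda\sum_{a=1}^l\int\hL_t(T_a,\cdot)\,d\nu .
\end{equation}
Start from the point mass at the star with $z$ leaves, and apply this identity $k$ times. We obtain a law on $\chi_{k+1}$ under which the mean of $\hL_{k+1}(T,\cdot)$ is
\begin{equation}
a_k(T)+\Big(\frac s\lambda\Big)^k\sum_{v}\sum_{p=0}^ms^p\,\mathcal C_p(\ell_v)\,\mathcal C_p(z).
\end{equation}
Here $a_k(T)$ does not depend on $z$, the vertex $v$ runs over generation $k$ of $T$, and $\ell_v$ is its number of offspring. This mean tends to $+\infty$ with $z$ whenever $Y_k=\sum_v\mathcal C_m(\ell_v)$ is positive.

Given the first $k$ generations, and if generation $k$ is not empty, $Y_k$ is a nonempty sum of i.i.d.\ variables of mean $0$ and variance $1$. Such a sum is positive with a probability that is nonzero for each number of terms, and tends to $1/2$ with this number. The probability is therefore bounded below by a positive constant. By L\'evy's conditional Borel--Cantelli lemma, almost surely on the event that $T$ is infinite, some $Y_k$ is positive.
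\end{proof}

\section{Technical details on the scores of graphs}
\label{app:graphs}

The algorithm does not use the labels, so we assume that $\pi_\star$ is the identity. The depth $d$ is admissible, that is $\lambda^d\le n^{1/40}$. Balls are understood as induced subgraphs.

\subsection{The local structure of the graphs}

\begin{lemma}\label{lem:local}
The following statements hold, whether $\lambda\ge\lambda_0$ is fixed or not.
\begin{enumerate}
\item[(a)] W.h.p.\ every ball of radius $d$ in $\cU$ has at most $n^{1/10}$ vertices, every ball of radius $3d+1$ has at most one cycle, and only $o(n)$ vertices have a cycle in their ball of radius $3d+1$.
\item[(b)] Fix $k$. Let $v_1,\dots,v_k$ be distinct vertices, $Z$ a set of at most two other vertices, and $t\le d$. Let $\mathfrak t_1,\dots,\mathfrak t_k$ be rooted colored trees with at most $n^{1/10}$ vertices each. The probability that the balls of radius $t$ around the $v_a$ in $\cU-Z$ are disjoint and isomorphic to the $\mathfrak t_a$ is at most $(1+o(1))\prod_a\Pb(\TT_{\le t}\simeq\mathfrak t_a)$, uniformly in these data. Here $\TT_{\le t}$ denotes the first $t$ generations of $\TT$.
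\item[(c)] The balls of radius $d$ around $k$ given vertices of $\cU$ can be coupled with $k$ independent copies of $\TT_{\le d}$ so that they agree w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
The edge probability of $\cU$ is $\bar\lambda/n$, with $\bar\lambda=\lambda(2-s)\le2\lambda$.

(a) Explore a ball by breadth-first search. If a sphere has $S$ vertices, the size of the next one is dominated by a binomial variable of mean at most $2\lambda S$. By Chernoff's bound it exceeds $12\lambda\max(S,\ln n)$ with probability at most $n^{-3}$. So w.h.p.\ all balls of radius $d$ have at most $(d+1)(12\lambda)^d\ln n\le n^{1/10}$ vertices.

Let $R=3d+1$, and suppose that the ball of radius $R$ around $v$ has at least $e$ independent cycles, with $e\in\{1,2\}$. Take $e$ edges outside a breadth-first tree, together with the tree paths from $v$ to their ends. This subgraph has $h\le e(2R+1)\le9ed$ edges and $h-e$ vertices other than $v$, and there are $R^{O(1)}$ possible shapes. The probability is thus at most $R^{O(1)}\bar\lambda^{9ed}n^{-e}\le n^{-0.55e+o(1)}$. Conclude by a union bound for $e=2$, and by Markov's inequality for $e=1$.

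(b) Let $V$ be the total number of vertices of the $\mathfrak t_a$, and $V_0$ the number of those of depth less than $t$. Let $\mathfrak a$ be the product of their numbers of automorphisms, and $\lambda_e$ the mean attached to the color of an edge $e$. The product of the Galton--Watson probabilities is $\mathfrak a^{-1}e^{-\bar\lambda V_0}\prod_e\lambda_e$. The probability in the graph is at most
\[
\frac{n^{V-k}}{\mathfrak a}\prod_e\frac{\lambda_e}n\,\Big(1-\frac{\bar\lambda}n\Big)^{V_0(n-2-V)} .
\]
There are $V-k$ edges, so the ratio is at most $\exp(\bar\lambda V(V+2)/n)=1+o(1)$.

(c) By (a) and the exchangeability of the vertices, the $k$ balls are w.h.p.\ disjoint trees with at most $n^{1/10}$ vertices. The one-sided bound (b) then shows that the total variation distance tends to zero.
\end{proof}

\subsection{Failure when $\Psi_d$ is bounded}

We prove Proposition~\ref{prop:criterion}(a). Passing to subsequences, we may assume that $d$ is constant or tends to infinity. For $(T,T')$ of law $\Pb_1$ set
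\begin{equation}
p_n=\mu\big(\{T'':\hL_d(T,T'')\ge\hL_d(T,T')\}\big).
\end{equation}
Fix $J$. Given the graphs, vertex $1$ is matched correctly with probability at most $1/(1+F)$, where $F$ counts the $j\in\{2,\dots,J+1\}$ with $\hL_{1,j}\ge\hL_{1,1}$. Under the coupling of Lemma~\ref{lem:local}(c), $F$ is conditionally binomial with parameters $J$ and $p_n$. Therefore
\begin{equation}
\E[\ov(\hpi,\pi_\star)]\le\E\Big[\min\Big(1,\frac1{Jp_n}\Big)\Big]+o(1).
\end{equation}
Since $J$ is arbitrary, it suffices to prove that $1/p_n$ is tight.

If $d$ is constant, then $p_n\ge\mu_d(T'_{\le d})$, a positive variable whose law does not depend on $n$. Let now $d\to\infty$. If $T$ has depth less than $r$, induction on~\eqref{eq:rec} gives $\hL_d(T,\cdot)=\hL_r(T,\cdot)$ for $d\ge r$. Then $p_n\ge\mu_r(T'_{\le r})$, which proves tightness on the event that $T$ is finite.

For infinite $T$, let $h_d(T)=\int\hL_d(T,\cdot)^2\,d\mu$, whose mean is $\Psi_d$. Fix $\eta>0$. By~\eqref{eq:uniform} and the boundedness of $\Psi_d$, there is $B>0$ such that, for all $n$,
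\begin{equation}
\hL_d(T,T')\le B\quad\text{and}\quad h_d(T)\le B
\label{eq:tight}
\end{equation}
with probability at least $1-\eta$. By Lemma~\ref{lem:unbounded}, for almost every infinite $T$ we can choose $r$ and $\mathfrak t\in\chi_r$, independently of $n$, such that $\hL_r(T,\mathfrak t)>2B$ at the parameter $s_\infty$. The same inequality holds at $s_n$ for large $n$. Put $\omega(T)=\mu_r(\mathfrak t)>0$.

The properties of the $g_\beta$ imply that the conditional mean of $\hL_d(T,T'')$, given the first $r$ generations of $T''\sim\mu$, is $\hL_r(T,T'')$. Hence, for large $n$,
\begin{equation}
2B\omega\le\int_{T''_{\le r}=\mathfrak t}\hL_d(T,T'')\,\mu(dT'')\le B\omega+h_d(T)^{1/2}\,\mu\big(\hL_d(T,\cdot)>B\big)^{1/2}.
\end{equation}
On the event~\eqref{eq:tight} this yields $p_n\ge B\omega(T)^2$. Thus
\[
\limsup_n\Pb\big(T\text{ is infinite and }p_n<B\omega(T)^2\big)\le\eta .
\]
As $\eta$ is arbitrary and $\omega(T)>0$ does not depend on $n$, the sequence $1/p_n$ is tight.

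\subsection{The scores of the wrong pairs}

The maximum that defines $\hpi(i)$ includes vertices close to $i$ and vertices close to a cycle. Their scores are not distributed according to $\Pb_0$, and the next lemma covers them as well.

\begin{lemma}\label{lem:wrong}
Let $s\ge1/2$. There is $C=C(m)$ such that w.h.p.
\begin{equation}
|\hL_{i,j}|\le n^{Cd^3}\,\Psi_d^{1-1/(2m)}
\label{eq:wrong}
\end{equation}
for all $i\ne j$ if $m\ge3$. If $m=2$, the same holds for all $i\ne j$ such that the ball of radius $3d+1$ around $i$ in $\cU$ is a tree.
\end{lemma}

\begin{proof}
\emph{Step 1: a good event.} A colored tree determines a left component and a right component, as $\TT$ determines $T$ and $T'$. Consider the following properties, for all $t\le d$, all distinct $v,w$, and all sets $Z$ of at most two vertices that avoid the centers of the balls involved.
\begin{itemize}
\item[(G1)] If the balls of radius $t$ around $v$ and $w$ in $\cU-Z$ are disjoint trees, then $|\hL_t|\le n^3\Psi_t^{1/2}$ on the left component of the first and the right component of the second.
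\item[(G2)] If the ball of radius $t$ around $v$ in $\cU-Z$ is a tree, then $|\hL_t|\le n^3\Psi_t$ on its two components.
\end{itemize}
By Lemma~\ref{lem:local}(b), Markov's inequality,~\eqref{eq:first} and~\eqref{eq:uniform}, a given instance fails, with balls of at most $n^{1/10}$ vertices, with probability $O(n^{-6})$. There are $O(dn^4)$ instances. So w.h.p.\ (G1), (G2) and Lemma~\ref{lem:local}(a) all hold. The rest of the proof is deterministic.

\emph{Step 2: the core.} Fix $i\ne j$, and let $\Gamma$ be the subgraph of $\cU$ induced by the union of their balls of radius $d$. Each component of $\Gamma$ has diameter at most $4d+1$ and lies in a ball of radius $3d+1$, so it has at most one cycle. Repeatedly delete the vertices of degree one other than $i$ and $j$, and call what remains the \emph{core}. It is the union of the cycles of $\Gamma$ and at most two geodesics, so it has $O(d)$ vertices. The deleted vertices form pendant trees, in which a vertex $v$ has a parent ${\rm p}(v)$, its neighbor towards the core. A non-backtracking walk that leaves the core can only move further away from it.

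The nodes of $\mathcal T_i$ and $\mathcal T'_j$ are non-backtracking walks in $\Gamma$. Call a node a \emph{core node} if its endpoint is in the core. In a graph with at most one cycle there are at most three non-backtracking walks with given ends and given length: one avoiding the edges of the cycle, and one for each direction along it. There are therefore $O(d^2)$ core nodes.

\emph{Step 3: a recursive inequality.} Let $x\in\mathcal T_i$ and $y\in\mathcal T'_j$ be walks of the same length $d-t$. Write $\hL(x,y)$ for the value of $\hL_t$ on the subtrees rooted at $x$ and $y$. Say that the pair $(x,y)$ \emph{meets} if $x$ and $y$ have descendants of equal length with the same endpoint; a node counts as its own descendant. Put $\theta=1$ in that case, $\theta=1/2$ otherwise, and
\begin{equation}
Q(x,y)=\max\big(1,\;|\hL(x,y)|\,\Psi_t^{-\theta}\big).
\end{equation}
For $t=0$ we have $Q=1$. For $t\ge1$, use that the degrees and $\lambda$ are at most $n$. In~\eqref{eq:rec} there are $O(n^{2m})$ matchings, with coefficients $O(n^m)$. So for large $n$
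\begin{equation}
|\hL(x,y)|\le n^{4m}\max_{|M|\le m}\prod_{(x',y')\in M}|\hL(x',y')|,
\label{eq:crude}
\end{equation}
where $M$ runs over the matchings between the offspring of $x$ and those of $y$. If $(x,y)$ does not meet, no pair of their offspring does. Also $\Psi_{t-1}^m\le4^mm!\,\Psi_t$ by~\eqref{eq:Psi}. For both values of $\theta$ we obtain
\begin{equation}
Q(x,y)\le n^{5m}\max_{|M|\le m}\prod_{(x',y')\in M}Q(x',y').
\label{eq:Q}
\end{equation}

\emph{Step 4: pairs outside the core.} Set $\Lambda=n^{8m}$. Suppose that neither $x$ nor $y$ is a core node, and let $v$ and $w$ be their endpoints. The balls of radius $t$ around $v$ and $w$ in $\cU$ lie within $\Gamma$. Once ${\rm p}(v)$ is removed, the ball around $v$ consists of $t$ generations of the pendant subtree of $v$, and its left component is the subtree of $\mathcal T_i$ at $x$. The analogous statement holds for $w$ and $y$. There are three cases.
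\begin{itemize}
\item If $v=w$, the pair meets, and (G2) with $Z=\{{\rm p}(v)\}$ gives $Q\le n^3$.
\item If $v\ne w$ and neither is an ancestor of the other, (G1) with $Z=\{{\rm p}(v),{\rm p}(w)\}$ gives $Q\le n^3$.
\item Suppose that one is a strict ancestor of the other, say $v$ of $w$. A pair of offspring $(x',y')$ is in the second case, unless $x'$ steps towards $w$, and then it is again in the third case. A matching contains at most one pair of the latter kind. By~\eqref{eq:Q} and induction, $Q\le\Lambda^t$.
\end{itemize}
In all three cases $Q(x,y)\le\Lambda^d$.

\emph{Step 5: all pairs.} Let $c(x,y)$ be the number of core nodes among the descendants of $x$, plus the corresponding number for $y$. If $c(x,y)=0$, Step 4 applies. If $c(x,y)\ge1$, then $x$ or $y$ is itself a core node, so $\sum_{(x',y')\in M}c(x',y')\le c(x,y)-1$ for every matching $M$. Induction on $t$ in~\eqref{eq:Q} gives
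\[
Q(x,y)\le\Lambda^{1+md+(md+1)(c(x,y)-1)}=\Lambda^{(md+1)c(x,y)} .
\]
By Step 2, all pairs therefore satisfy $Q(x,y)\le n^{O(d^3)}$.

\emph{Step 6: the roots.} Let $M$ be a matching between the offspring of the two roots, and let $(x',y')\in M$ be a pair that meets. Stop the two corresponding walks at the first time they occupy the same vertex. One step earlier they were at different vertices. The first walk followed by the reverse of the second is thus a non-backtracking walk from $i$ to $j$, and it must stay in the core. So $x'$ is an edge of the core at $i$, the walk $y'$ is an edge of the core at $j$, and $i$ and $j$ lie in the same component.

The number of pairs of $M$ that meet is consequently at most the smaller of the core degrees of $i$ and $j$. All other vertices of their component have core degree at least two. The core degrees of $i$ and $j$ thus sum to at most $4$, and to at most $2$ if the component is a tree. Hence at most two pairs of $M$ meet, and at most one if the ball of radius $3d+1$ around $i$ is a tree. In the cases covered by the lemma, this number is at most $m-1$. Applying~\eqref{eq:crude} at the roots gives
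\[
|\hL_{i,j}|\le n^{O(d^3)}\,\Psi_{d-1}^{m-1/2}.
\]
Together with $\Psi_{d-1}^m\le4^mm!\,\Psi_d$, this is~\eqref{eq:wrong}.
\end{proof}

\subsection{Success when $\Psi_d$ is large}

We prove Proposition~\ref{prop:criterion}(b). Its hypothesis implies $\Psi_d\to\infty$, hence $s>1/2$ for large $n$ by~\eqref{eq:Psi}. It also makes the right-hand side of~\eqref{eq:wrong} smaller than $\Psi_d^{1-1/(3m)}$ for large $n$. So w.h.p.\ $\Pi$ contains no wrong pair if $m\ge3$. If $m=2$, its wrong pairs are confined to $o(n)$ rows by Lemma~\ref{lem:local}(a).

Fix $\eta\in(0,1)$, and let $F_\eta$ be the fraction of vertices $i$ with $\hL_{i,i}>\eta\Psi_d$. For large $n$ these pairs $(i,i)$ belong to $\Pi$. By Lemma~\ref{lem:local}(c) with $k=1$ and $k=2$, the mean of $F_\eta$ is $\Pb_1(\hL_d/\Psi_d>\eta)+o(1)$ and its variance is $o(1)$.

If $\lambda\to\infty$, this mean tends to $1$ by~\eqref{eq:moments}. If $\lambda$ is fixed, Theorem~\ref{thm:trees}(ii) shows that $\hL_d/\Psi_d$ converges in law to the variable $W$ of parameter $\lambda s_\infty$. The lower limit of the mean is then at least $\Pb(W>\eta)$, which tends to $q_m(\lambda s_\infty)$ as $\eta\to0$.

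This gives the announced number of correct pairs in $\Pi$. In a row where $\Pi$ contains the correct pair and no other, the maximum of the scores is reached only at the correct vertex. The bound on the overlap follows.

\section{Otter's constants}
\label{app:otter}

\subsection{Elementary bounds}

Let $U_d(x)=x\hpsi_d(x)$. A tree of $\hchi_{d+1}$ is a multiset of at most $m$ trees of $\hchi_d$. The classical enumeration of multisets gives~\cite{Otter,MS}
\begin{equation}
\hpsi_{d+1}(x)=\sum_{p=0}^m[t^p]\exp\Big(\sum_{j\ge1}\frac{t^j}jU_d(x^j)\Big)=\sum_{p=0}^m\frac1{p!}\sum_{\sigma\in\mathcal S_p}\ \prod_{\text{cycles }c\text{ of }\sigma}U_d(x^{|c|}).
\label{eq:polya}
\end{equation}
Take $x=s^2$, so that $U_d(x^j)\le U_d(x)=u$. The identity of $\mathcal S_m$ contributes $u^m/m!$, and all other permutations have at most $m-1$ cycles. This proves the first part of~\eqref{eq:Psi}. Comparison with plane trees, counted by the Catalan numbers, gives $\hpsi(1/4)\le2$. So $\Psi_d\le2$ and $s\Psi_d\le1$ for $s\le1/2$, while $s\Psi_d\le2u$ for $s\ge1/2$. This is the second part of~\eqref{eq:Psi}.

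For $0<x<\halpha$, the term $p=2$ of~\eqref{eq:polya} gives $U(x)\ge xU(x)^2/2$, hence $U(x)\le2/x$. By monotone convergence this also holds at $x=\halpha$. It proves Lemma~\ref{lem:growth}(a), and shows that $\halpha<1$. The bound is uniform in $m$. If $x<\halpha$ for all $m$, the series of unrestricted trees therefore converges at $x$, and $x\le\alpha$. Thus $\halpha$ decreases to $\alpha$ as $m\to\infty$.

For $s\ge1/2$ and $c_0=4^{-m}/m!$, the bound~\eqref{eq:Psi} gives $c_0\Psi_{t+1}\ge(c_0\Psi_t)^m$. Hence
\begin{equation}
\Psi_t\ge e/c_0\quad\Longrightarrow\quad\ln\Psi_{t+k}\ge m^k\quad\text{for all }k\ge0 .
\label{eq:double}
\end{equation}
If $s^2>\halpha$, then $\Psi_t\to\infty$, and Lemma~\ref{lem:growth}(b) follows.

\subsection{The critical window}

Lemma~\ref{lem:growth}(c) amounts to computing the time spent by an iteration near a tangency. This computation is familiar from intermittency~\cite{PM} and from the study of the height of random trees~\cite{BF}.

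The function $\Phi$ of~\eqref{eq:Phi} is analytic for $|x|<\sqrt{\halpha}$, a range that contains $\halpha$. It is increasing in both variables and strictly convex in $u$, for $x>0$ and $u\ge0$. By~\eqref{eq:polya}, $U(x)=\Phi(x,U(x))$ for $0\le x\le\halpha$. We must have $\partial_u\Phi(\halpha,u_*)=1$. Otherwise the implicit function theorem would continue $U$ analytically through $\halpha$, contradicting Pringsheim's theorem.

Put $a=\partial_x\Phi(\halpha,u_*)>0$ and $b=\frac12\partial_u^2\Phi(\halpha,u_*)>0$, so that $w_m=\pi^2/(ab)$. Let $x=\halpha+\delta$ with $\delta>0$ small, and define
\begin{equation}
g(u)=a\delta+b(u-u_*)^2,\qquad\Theta(u)=\int_{u_*}^u\frac{dv}{g(v)},\qquad t_\delta=\frac\pi{\sqrt{ab\delta}} .
\end{equation}
The range of $\Theta$ has length $t_\delta$. For fixed $r>0$, its increment over $I=[u_*-r,u_*+r]$ is $(1-o(1))t_\delta$ as $\delta\to0$.

Fix a small $\eta>0$. Choose $r$ small enough, and then $\delta$ small enough, for the following to hold.
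\begin{itemize}
\item On $I$, the difference $\Phi(x,u)-u$ lies between $(1-\eta)g(u)$ and $(1+\eta)g(u)$. This is Taylor's formula.
\item A step from $u\in I$ of size between $(1-2\eta)g(u)$ and $(1+2\eta)g(u)$ increases $\Theta$ by an amount between $1-3\eta$ and $1+3\eta$. Indeed the relative variation of $g$ over such a step is $O(r+\delta)$.
\item For $u\ge0$ outside $I$, we have $\Phi(x,u)-u\ge\Phi(\halpha,u)-u\ge c(r)>0$, by strict convexity.
\end{itemize}

\emph{Upper bound on $U_t(x)$.} By~\eqref{eq:polya}, $U_{t+1}(x)\le\Phi(x,U_t(x))$. Also $U_0(x)=x\le u_*-r$ for small $r$ and $\delta$, since $u_*>\halpha$. So $U_t(x)$ is dominated by the orbit of $\Phi(x,\cdot)$ started at $u_*-r$. This orbit stays in $I$ for $t\le(1-4\eta)t_\delta$, and therefore $U_t(x)\le u_*+r$ for these $t$.

\emph{Lower bound on $U_t(x)$.} Fix $K$. For $2\le j\le m$, the number $x^j$ stays below $\halpha$ and away from it. Trees of depth more than $t$ have more than $t$ vertices, so $U(x^j)-U_t(x^j)$ decays exponentially in $t$, uniformly in small $\delta$. Hence, for $t\ge(\ln\delta)^2$ and as long as $U_t(x)\le K$,
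\[
U_{t+1}(x)=\Phi(x,U_t(x))-o(\delta).
\]
From that time on, $U_t(x)$ increases by at least $c(r)/2$ per step outside $I$, and $\Theta(U_t(x))$ increases by at least $1-3\eta$ per step inside $I$. So $U_t(x)$ exceeds $K$ before time $(1+4\eta)t_\delta$, for $\delta$ small enough.

Finally, take $\delta=w/d^2$ with $w>0$, so that $t_\delta=d\sqrt{w_m/w}$. If $w<w_m$, the upper bound with small $\eta$ shows that $\Psi_d$ is bounded; the case $w\le0$ is Lemma~\ref{lem:growth}(a). If $w>w_m$, the lower bound with $K=e/c_0$ gives $\Psi_t\ge U_t(x)\ge e/c_0$ at a time $t\le(1-c)d$, for some $c>0$. Then~\eqref{eq:double} yields $\ln\Psi_d\ge m^{cd}$. This completes the proof of Lemma~\ref{lem:growth}.

\end{document}
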